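# SHARP GROWTH RATES IN A POSTERIORI RELIABILITY FOR FITZHUGH–NAGUMO OPTIMAL CONTROL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Residual bounds for FitzHugh–Nagumo optimal control rest on a Gronwall estimate that uses only the inequality $f'\ge-\kappa$ for the cubic. We ask when its rate can be replaced by the growth rate $\lambda$ of the linearization frozen at the inflection point. Let $D\lambda_1$ be the first Dirichlet eigenvalue of the diffusion, $b$ the recovery rate and $\varepsilon$ the coupling, and suppose that $K=\kappa+b-D\lambda_1>0$. We prove that the replacement is valid if and only if $\varepsilon\le 2K^2/9$. No quadratic energy attains this rate; the proof uses a nonlinear, noncausal multiplier. In this range we find the order, in the horizon $T$, of the best state reliability constant. We also compare the regularization needed for convexity with that needed for any residual bound on the control. Both are taken in the worst case over data with a fixed large bound on states and targets, for a control box with zero in its interior. They are bounded if $\lambda<0$, of order $e^{2\lambda T}$ if $\lambda>0$, and of order $T^{5/2}$ if $\lambda=0$ and $\varepsilon<2K^2/9$. For $\varepsilon>2K^2/9$ we bound the true rate from both sides but do not determine it.

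**Keywords.** FitzHugh–Nagumo system, optimal control, a posteriori estimate, absolute stability.

**2020 Mathematics Subject Classification.** Primary 65M15; Secondary 35B35, 49K20, 93D09.

## 1. Introduction

In the FitzHugh–Nagumo model a cubic reaction amplifies perturbations of the excitation, while diffusion and a recovery variable oppose them. The balance between these effects decides how large an error a small residual can conceal.

We work with the system

$$\begin{cases} y_t-D\Delta y+f(y)+z=F+u&\text{in }Q=\Omega\times(0,T),\\ z_t+bz-\varepsilon y=0&\text{in }Q,\\ y|_{\partial\Omega}=0,\qquad y(0)=y_0,\qquad z(0)=z_0,\end{cases}\tag{1.1}$$

on a bounded interval or a bounded connected Lipschitz polygon $\Omega\subset\mathbb R^2$. Here $D,b,\varepsilon>0$ and $f(s)=s(s-a)(s-1)$ with $0<a<1$, so that

$$f'(s)=3(s-y_c)^2-\kappa,\qquad y_c=\frac{1+a}3,\qquad\kappa=\frac{1-a+a^2}3 .$$

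For bounded data and $\alpha>0$, the control problem is to minimize

$$j(u)=\tfrac12\|y(u)-y_d\|_Q^2+\tfrac12\|z(u)-z_d\|_Q^2+\tfrac\alpha2\|u\|_Q^2\tag{1.2}$$

over $\mathcal U_{\rm ad}=\{u\in L^2(Q):u_a\le u\le u_b\}$.

Casas, Ryll and Tröltzsch [5] developed the second-order theory of FitzHugh–Nagumo control. Ahmad Ali, Deckelnick and Hinze [1] gave a test for global optimality in semilinear elliptic problems, and Pighin [11] showed that minimizers of such problems need not be unique.

Our starting point is the a posteriori analysis of (1.1)–(1.2) by Phuong [10]. Its state estimate has a constant of order $T^{1/2}e^{(\kappa+1/2)T}$. Its control estimate requires $\alpha$ to exceed a multiple of $T^2e^{(3\kappa+\varepsilon+2)T}$. The state estimate comes from an energy inequality for

$$v_t-D\Delta v+A(x,t)v+w=0,\qquad w_t+bw-\varepsilon v=0,\qquad A\ge-\kappa,\tag{1.3}$$

in which the coupling terms cancel. The stabilizing action of the recovery variable is lost in that cancellation. We ask how much of it survives when nothing more is known about $A$. In particular, when is the constant coefficient $A\equiv-\kappa$ the worst one?

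The contraction and dissipativity criteria that we know for FitzHugh–Nagumo media and networks [2, 3, 4] require linear damping or coupling to dominate the slope $\kappa$. The recent analysis [12] obtains contraction on the regions where the cubic is increasing. Without a space variable, (1.3) is a planar absolute stability problem, and such problems are solved by finding the most destabilizing switching law [7, 9]. Our lower bound uses that idea. The planar Lyapunov functions $W(v,w)$ do not pass to (1.3), however. Since $w$ does not diffuse, they produce a term $W_{vw}\nabla v\cdot\nabla w$ without a sign.

Put

$$k=\kappa-D\lambda_1,\qquad K=k+b,\qquad\lambda=-b+\operatorname{Re}\frac{K+\sqrt{K^2-4\varepsilon}}2,\qquad\bar\lambda=\max\{\lambda,\tfrac23K-b\},\tag{1.4}$$

where $\lambda_1$ is the first Dirichlet eigenvalue of $-\Delta$. We assume $K>0$ throughout; otherwise the energy identity already gives decay at the rate $b$. Note that $\bar\lambda=\lambda$ exactly when $\varepsilon\le2K^2/9$. Since $\kappa\ge1/4$, this holds whenever $D\lambda_1\le b$ and $\varepsilon\le1/72$. The results are as follows.

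- Solutions of (1.3) grow at most like $e^{\bar\lambda t}$, with an explicit constant independent of $A$. The worst growth rate equals $\lambda$ if and only if $\varepsilon\le2K^2/9$ (Theorem 4.1).
- The state reliability constant is at most of order $1+\int_0^Te^{\bar\lambda t}\,dt$, and this order is attained if $\varepsilon\le2K^2/9$. If $2\varepsilon\le b^2$, the best constant is bounded in $T$ exactly when $\kappa<D\lambda_1+\varepsilon/b$ (Theorem 5.2).
- Let $\varepsilon\le2K^2/9$ and $u_a<0<u_b$, and take the worst case over data with a fixed large bound on states and targets. If $\lambda>0$, regularization of order $e^{2\lambda T}$ suffices for convexity and is necessary for any residual control estimate. The order is $T^{5/2}$ if $\lambda=0$ and $\varepsilon<2K^2/9$. A bounded amount suffices if $\lambda<0$ (Theorems 6.1 and 7.2).

The main tool is an operator acting on functions of time. It preserves signs, which disposes of the unknown coefficient, and it is monotone, which disposes of the diffusion. Noncausal multipliers are familiar from Zames and Falb [13], where a linear multiplier is paired with a monotone nonlinearity. Here the multiplier itself is nonlinear and monotone.

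Section 2 treats frozen and pulsed coefficients. Section 3 constructs the multiplier, and Section 4 proves the stability theorem. Sections 5 and 6 give the state and control estimates. Section 7 shows that the regularization threshold is sharp, and Section 8 concludes.

## 2. The difference system and its growth rate

Write $H=L^2(\Omega)$ and $V=H_0^1(\Omega)$. The norms of $H$ and $L^2(Q)$ are $\|\cdot\|$ and $\|\cdot\|_Q$, and $s_\pm=\max\{\pm s,0\}$. Let $\phi>0$ be the first Dirichlet eigenfunction, with $\|\phi\|=1$. It is continuous on $\overline\Omega$ and vanishes on $\partial\Omega$. Constants $c,C>0$ may depend on $\Omega,D,a,b,\varepsilon$, but never on $T$, $A$ or $\alpha$.

A *coefficient* is a bounded measurable function $A\ge-\kappa$. Let $\Lambda$ be the infimum of the numbers $\gamma$ for which

$$\|v(t)\|+\|w(t)\|\le C_\gamma e^{\gamma t}\big(\|v(0)\|+\|w(0)\|\big)\qquad(t\ge0)$$

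holds for all coefficients and all solutions of (1.3), with $v=0$ on $\partial\Omega$.

For $A=3\rho(t)^2-\kappa$, the pair $(\xi\phi,\zeta\phi)$ solves (1.3) with right-hand side $(h_0\phi,0)$ exactly when

$$\xi'+(3\rho^2-k)\xi+\zeta=h_0,\qquad\zeta'+b\zeta-\varepsilon\xi=0.\tag{2.1}$$

For $\rho=h_0=0$ the spectral abscissa of (2.1) is $\lambda$. Hence $\Lambda\ge\lambda$.

No time-independent coefficient gives a larger rate. Indeed, expand in the eigenfunctions of $-D\Delta+A$. The exponents of a mode, shifted by $b$, solve $s^2-K's+\varepsilon=0$ for some $K'\le K$. Finitely many modes have $K'>0$, and their rates are at most $\lambda$. On the remaining modes the energy $\|v\|^2+\varepsilon^{-1}\|w\|^2$ decays at least like $e^{-2bt}$.

**Remark 2.1.** That energy gives $\Lambda\le k$, and no fixed quadratic form does better (compare [2] for networks). Suppose that a positive definite form, multiplied by $e^{-2\gamma t}$, is nonincreasing along all solutions. Restrict it to the pairs $(\xi\phi,\zeta\phi)$. Letting a constant $\rho$ tend to infinity forces its $\xi\zeta$ term to vanish. Taking $\rho=0$ and $\zeta=0$ then gives $\gamma\ge k$. In contrast, $\bar\lambda<k$ for all parameters.

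Let $\psi''-K\psi'+\varepsilon\psi=0$ with $\psi(0)=1$ and $\psi'(0)=0$, and put

$$\Lambda_0=-b+\sup_{t>0}t^{-1}\log|\psi(t)| .$$

**Lemma 2.2.** *For every $\gamma_0<\Lambda_0$ there are $\gamma>\gamma_0$ and a smooth periodic $\rho$ such that (2.1), with $h_0=0$, has a solution whose norm lies between two positive multiples of $e^{\gamma t}$. Thus $\Lambda\ge\Lambda_0$. If $\varepsilon>2K^2/9$, then $\Lambda_0>\lambda$.*

*Proof.* Choose $t_*$ with $e^{-bt_*}|\psi(t_*)|>e^{\gamma_0t_*}$. For $\rho=0$, the solution starting at $(0,1)$ has $\zeta=e^{-bt}\psi$. Let one period consist of an interval of length $t_*$ on which $\rho=0$, followed by an interval of length $1/n$ carrying a smooth bump with $\int3\rho^2=n$. By Duhamel's formula, the propagator over the second interval is $\operatorname{diag}(e^{-n},1)+O(1/n)$. The eigenvalues of the period map therefore tend to $0$ and $e^{-bt_*}\psi(t_*)$. For large $n$ they are real, and the dominant eigenvector gives the required solution.

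For the last assertion, let $\mu_\pm$ be the roots of $s^2-Ks+\varepsilon$. If they are real and distinct, then

$$\psi(t)=\frac{\mu_+e^{\mu_-t}-\mu_-e^{\mu_+t}}{\mu_+-\mu_-},\qquad e^{-\mu_+t}|\psi(t)|\to\frac{\mu_-}{\mu_+-\mu_-}.$$

The limit exceeds one exactly when $\mu_+<2\mu_-$, that is, when $\varepsilon>2K^2/9$. For a double root, $e^{-Kt/2}\psi=1-Kt/2$. For roots $K/2\pm i\omega$, we have $e^{-Kt/2}\psi=\cos\omega t-\frac K{2\omega}\sin\omega t$, whose amplitude exceeds one. In each case $|\psi(t)|>e^{(\lambda+b)t}$ for some $t>0$. □

## 3. A monotone multiplier in time

This section concerns scalar functions of $t$ only. Extend $\xi\in L^2(0,T)$ by zero to $\mathbb R$, and put

$$\zeta(t)=\int_{-\infty}^te^{s-t}\xi(s)\,ds,\qquad d=\xi-\zeta=\zeta'.$$

For a quantity $g$ evaluated at two arguments we write $[g]=g_1-g_2$.

**Proposition 3.1.** *Suppose that either $\delta,\beta\in[0,\frac12]$, or $\delta=0$ and $\beta>\frac12$. There is a positively homogeneous map $\Phi$ of $L^2(0,T)$ into itself, with $\|\Phi\xi\|_{L^2}\le C\|\xi\|_{L^2}$, that has the following properties.*

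(a) *$\xi\,\Phi\xi\ge0$ almost everywhere.*

(b) *$\int_0^T[\Phi\xi][\xi]\,dt\ge0$ for all $\xi_1,\xi_2$.*

(c) *If $\xi\in H^1(0,T)$ and $r=\xi'-(\frac12-\delta)d+\beta\zeta$, then*

$$\int_0^Tr\,\Phi\xi\,dt\ \ge\ \frac{\xi(T)^2+\zeta(T)^2}{10}-\xi(0)^2+\delta\int_0^Td^2\,dt .$$

We begin with two pointwise inequalities. The second is an elementary form of Kato's inequality [8].

**Lemma 3.2.** *For real $\xi,\theta^\pm$ and nonnegative $I^\pm$, let*

$$g=(\xi-\theta^+)_+\mathbf 1_{\xi>0}-(\theta^--\xi)_+\mathbf 1_{\xi<0},\qquad\ell=I^+\mathbf 1_{\xi>0}-I^-\mathbf 1_{\xi<0}.$$

*Then*

$$[g][\xi]\ge-\tfrac14\max_\pm[\theta^\pm]^2,\qquad[\ell][\xi]\ge[I^+][\xi_+]+[I^-][\xi_-].$$

*Proof.* If $\xi_1\xi_2\le0$, then $[g][\xi]\ge0$, because $g$ either vanishes or has the sign of $\xi$. If both numbers are positive, then $[g]=\vartheta([\xi]-[\theta^+])$ for some $\vartheta\in[0,1]$, and completing the square gives the bound. The negative case is symmetric. For the second inequality, expand the product and use $\mathbf 1_{\pm\xi_i>0}\,(\pm\xi_l)\le(\xi_l)_\pm$ for $i\ne l$. □

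### 3.1. Proof of Proposition 3.1 for $\beta\le\frac12$.

Introduce three functions that depend on the future of $\xi$:

$$\eta(t)=-\int_t^\infty e^{(t-s)/2}d(s)\,ds,\qquad I^\pm(t)=\frac12\int_t^\infty e^{t-s}\xi_\pm(s)\,ds .$$

They belong to $H^1(\mathbb R)$ and satisfy

$$\eta'=\tfrac12\eta+d,\qquad(I^\pm)'=I^\pm-\tfrac12\xi_\pm,\qquad I^\pm\ge0.\tag{3.1}$$

Define

$$\Phi\xi=\begin{cases}\max\{I^+,\ \xi-\eta\},&\xi>0,\\0,&\xi=0,\\\min\{-I^-,\ \xi-\eta\},&\xi<0.\end{cases}$$

Homogeneity, the norm bound and (a) are immediate.

*Monotonicity.* In the notation of Lemma 3.2, $\Phi\xi=\ell+g$ with $\theta^\pm=\eta\pm I^\pm$. Put

$$O=[I^+]-[I^-],\qquad E=[I^+]+[I^-],\qquad J=[\eta]+\tfrac12O .$$

Then $[\theta^\pm]=J\pm\frac12E$. By (3.1), $\int_{\mathbb R}[I^\pm][\xi_\pm]=2\int_{\mathbb R}[I^\pm]^2$. We also have $\frac14(|J|+\frac12|E|)^2\le\frac4{15}J^2+E^2$. The lemma therefore gives

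$$\int_0^T[\Phi\xi][\xi]\ge\int_{\mathbb R}\Big(O^2+E^2-\tfrac14\big(|J|+\tfrac12|E|\big)^2\Big)\ge\int_{\mathbb R}\Big(O^2-\tfrac4{15}J^2\Big).\tag{3.2}$$

Both $O$ and $[\eta]$ are linear in $[\xi]$. With $s=i\omega$, their Fourier multipliers are $\frac1{2(1-s)}$ and $\frac s{(1+s)(s-1/2)}$. The quotient of the second by the first is

$$N=\frac{2s(1-s)}{(1+s)(s-\frac12)},\qquad|N|^2=\frac{4\omega^2}{\omega^2+\frac14},\qquad\operatorname{Re}N=\frac{-2\omega^4}{(\omega^2+1)(\omega^2+\frac14)} .$$

Consequently,

$$\big|N+\tfrac12\big|^2=\frac14+\frac{2\omega^4+4\omega^2}{\omega^4+\frac54\omega^2+\frac14}\le\frac14+\frac{16}5<\frac{15}4 .$$

Plancherel's theorem and (3.2) prove (b).

*The differential inequality.* Let $e=\zeta-\eta$, so that $e'=-\frac12\eta$ and $\xi-\eta=d+e$. Differentiation verifies the identities

$$\begin{aligned}(\xi-\eta)(\xi'-\tfrac12d)&=\tfrac12d^2+\big(\tfrac14\zeta^2+\tfrac12(\xi-\eta)^2-\tfrac12e^2\big)',\\(\xi-\eta)\,d&=d^2+\tfrac12\eta^2+\tfrac12(\zeta^2-\eta^2)',\\(\xi-\eta)\,\zeta&=e^2+\big(\tfrac12\zeta^2-e^2\big)'.\end{aligned}\tag{3.3}$$

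Set $X^\pm=(I^\pm\pm\eta-\xi_\pm)_+$ and

$$W=\tfrac14\zeta^2+\tfrac12(\xi-\eta)^2-\tfrac12e^2+\tfrac\delta2(\zeta^2-\eta^2)+\beta\big(\tfrac12\zeta^2-e^2\big)-\tfrac12(X^+)^2-\tfrac12(X^-)^2 .$$

This function is absolutely continuous on $[0,T]$ and is unchanged when $\xi$ is replaced by $-\xi$.

Consider the set $\{\xi\ge0\}$, on which $\xi_+'=\xi'$ and $\xi_-'=0$ almost everywhere. There (3.1) gives

$$X^+(X^+)'=X^+\big(\tfrac12X^++\tfrac12I^++d-\xi'\big),\qquad X^-(X^-)'=X^-\big(\tfrac12X^-+\tfrac12I^--d\big).$$

Let $p^+=\xi-\eta+X^+=\max\{I^+,\xi-\eta\}$. Add the identities (3.3) with weights $1,\delta,\beta$ and discard nonnegative terms. This yields

$$p^+r-W'\ge\delta d^2+\tfrac12(X^--d)^2+\tfrac12(X^+)^2+(\tfrac12+\delta)X^+d+\beta X^+\zeta .\tag{3.4}$$

If $d\ge0$, then $\zeta\ge-d$. The last two terms then have a nonnegative sum, because $\beta\le\frac12$. If $d<0$, then $\zeta>0$ and $(X^--d)^2\ge d^2$. Moreover, $\frac12d^2+\frac12(X^+)^2+(\frac12+\delta)X^+d\ge0$, because $\delta\le\frac12$. In both cases

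$$p^+r\ge W'+\delta d^2 .$$

By symmetry, the same inequality holds on $\{\xi\le0\}$ with $p^-=\min\{-I^-,\xi-\eta\}$ in place of $p^+$. On $\{\xi=0\}$ both inequalities hold and $p^-\le0\le p^+$, so $0\ge W'+\delta d^2$ there. Hence

$$r\,\Phi\xi\ge W'+\delta d^2\quad\text{a.e. in }(0,T).\tag{3.5}$$

*The endpoints.* At $t=0$ we have $\zeta=0$, and by symmetry we may assume $\xi\ge0$. Since $X^-\ge-\eta$,

$$W(0)\le\tfrac12\xi^2-\xi\eta-\tfrac12(X^-)^2\le\tfrac12\xi^2+\xi X^--\tfrac12(X^-)^2\le\xi(0)^2 .$$

At $t=T$ we have $I^\pm=0$. Also $\eta=\frac23\zeta$, because $d(s)=-e^{T-s}\zeta(T)$ for $s>T$. The terms of $W$ containing $\delta$ and $\beta$ are thus nonnegative. By symmetry assume $\zeta\ge0$, so that $X^-=0$. The expression $\frac12(\xi-\eta)^2-\frac12(X^+)^2$ equals $\frac12(\xi-\eta)_+^2$ if $\xi\ge0$, and is at least $\frac12\xi^2$ if $\xi<0$. Therefore

$$W(T)\ge\tfrac7{36}\zeta^2+\tfrac12\big(|\xi|-\tfrac23|\zeta|\big)_+^2 .$$

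This gives $\zeta^2\le\frac{36}7W(T)$ and, by Cauchy–Schwarz, $\xi^2\le\frac{30}7W(T)$. Since $66/7<10$, integration of (3.5) proves (c). □

### 3.2. Proof of Proposition 3.1 for $\beta>\frac12$.

Let $g$ be as in Lemma 3.2 with $\theta^\pm=\zeta$, and define $\Phi\xi=\frac23(\xi+2g)$. Homogeneity, the norm bound and (a) are again clear. Property (b) follows from

$$[\xi+2g][\xi]\ge[\xi]^2-\tfrac12[\zeta]^2,\qquad\|[\zeta]\|_{L^2}\le\|[\xi]\|_{L^2}.$$

For $\xi\ge0$, put $p^+=\xi+2d_+$ and

$$W=\tfrac12\xi^2+d_+^2-\zeta_-^2+\tfrac12\big(3\beta+\tfrac12\big)\zeta^2 .$$

Extend $W$ to an even function of $(\xi,\zeta)$. The extension is locally Lipschitz, since $d_+=\zeta_-$ at $\xi=0$. Almost everywhere on $\{\xi\ge0\}$,

$$p^+r-W'=\begin{cases}\frac12d^2+\beta\zeta^2-|\zeta|d,&d\ge0,\\[2pt]-\frac12\xi d+\beta\xi\zeta-(3\beta+\frac12)\zeta d,&d<0.\end{cases}$$

The first expression is nonnegative because $\beta>\frac12$. In the second we have $\zeta>\xi\ge0$, so every term is nonnegative. Symmetry and the previous argument on $\{\xi=0\}$ give $r\,\Phi\xi\ge\frac23W'$. Finally, $W(0)=\frac32\xi(0)^2$ and $W\ge\frac12\xi^2+\zeta^2$. This proves (c). □

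## 4. The sharp stability estimate

Put $\sigma=\bar\lambda+b>0$.

**Theorem 4.1.** *For every coefficient $A$, the solutions of (1.3) satisfy*

$$\|v(t)\|^2+\frac{\sigma^2}{\varepsilon^2}\big\|w(t)-e^{-bt}w(0)\big\|^2\le10\,e^{2\bar\lambda t}\big(\|v(0)\|+\sigma^{-1}\|w(0)\|\big)^2 .\tag{4.1}$$

*Consequently,*

$$\Lambda=\lambda\quad\text{if }\varepsilon\le\tfrac29K^2,\qquad\qquad\lambda<\Lambda_0\le\Lambda\le\tfrac23K-b\quad\text{if }\varepsilon>\tfrac29K^2 .$$

*If $\varepsilon<2K^2/9$ and $w(0)=0$, then also*

$$\int_0^\infty e^{-2\lambda t}\big\|(A+\kappa)^{1/2}v\big\|^2dt\le C\|v(0)\|^2 .\tag{4.2}$$

*Proof.* Assume first that $w(0)=0$, and write

$$v(t)=e^{\bar\lambda t}\xi(\sigma t),\qquad w(t)=\frac\varepsilon\sigma e^{\bar\lambda t}\zeta(\sigma t).$$

In the new time variable, (1.3) becomes

$$\xi'-(\tfrac12-\delta)d+\beta\zeta=-L\xi-\tilde A\xi,\qquad\zeta'=d=\xi-\zeta,\qquad\zeta(0)=0.\tag{4.3}$$

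Here $\tilde A\ge0$ is $(A+\kappa)/\sigma$ with time rescaled, and

$$L=\frac D\sigma(-\Delta-\lambda_1),\qquad\delta=\frac32-\frac K\sigma,\qquad\beta=\frac{\sigma^2-K\sigma+\varepsilon}{\sigma^2}.$$

If $\varepsilon\le2K^2/9$, then $\sigma\in[\frac23K,K)$ is a root of $s^2-Ks+\varepsilon$. Hence $\beta=0$ and $0\le\delta<\frac12$, with $\delta>0$ when the inequality is strict. Otherwise $\sigma=\frac23K$, so $\delta=0$ and $\beta>0$. Proposition 3.1 applies in every case.

To avoid questions of spatial regularity, replace $L$ by the bounded operator $L_\tau=\tau^{-1}(I-e^{-\tau L})$. The operator $e^{-\tau L}$ has a symmetric nonnegative kernel $\Gamma_\tau$ and fixes $\phi$; see [6] for heat kernels and the ground-state transform. Thus, for $g_1,g_2\in H$,

$$(g_1,L_\tau g_2)=\frac1{2\tau}\iint\Gamma_\tau(x,x')\phi(x)\phi(x')\prod_{i=1}^2\Big(\frac{g_i(x)}{\phi(x)}-\frac{g_i(x')}{\phi(x')}\Big)\,dx\,dx'.\tag{4.4}$$

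Fix $T>0$. The modified system is an ordinary differential equation in $H\times H$, so its solution has $\xi(x,\cdot)\in H^1(0,T)$ for almost every $x$. Apply $\Phi$ at each such $x$. The explicit formulas show that $\Phi\xi$ is measurable on $Q$, and it lies in $L^2(Q)$.

Homogeneity gives $(\Phi\xi)/\phi=\Phi(\xi/\phi)$. Apply property (b) to the two functions $\xi(x,\cdot)/\phi(x)$ and $\xi(x',\cdot)/\phi(x')$. By (4.4),

$$\int_0^T(\Phi\xi,L_\tau\xi)\,dt\ge0 .$$

Property (a) gives $(\Phi\xi,\tilde A\xi)\ge0$. Multiplying the first equation by $\Phi\xi$ and using (c), we obtain

$$\frac{\|\xi(T)\|^2+\|\zeta(T)\|^2}{10}+\delta\int_0^T\|d\|^2dt\le\|\xi(0)\|^2 .\tag{4.5}$$

By the spectral theorem, the contractions $e^{-tL_\tau}$ converge strongly to $e^{-tL}$ as $\tau\to0$, locally uniformly in $t$. Duhamel's formula and Gronwall's lemma then give convergence of the solutions in $C([0,T];H\times H)$. So (4.5) holds for (4.3), and (4.1) follows when $w(0)=0$.

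In general, $(v,w-e^{-bt}w(0))$ solves (1.3) with the forcing $-e^{-bt}w(0)$ in the first equation. Duhamel's formula and the bound $\int_0^te^{\bar\lambda(t-s)}e^{-bs}ds\le\sigma^{-1}e^{\bar\lambda t}$ complete the proof of (4.1). The statements about $\Lambda$ follow from (4.1), the inequality $\Lambda\ge\lambda$ and Lemma 2.2.

Finally, let $\varepsilon<2K^2/9$, so that $\beta=0$ and $\delta>0$. Test (4.3) by $\xi$ and use $(d,\xi)=\|d\|^2+\frac12(\|\zeta\|^2)'$. Since $L\ge0$,

$$\int_0^T(\tilde A\xi,\xi)\,dt\le\tfrac12\|\xi(0)\|^2+\tfrac12\int_0^T\|d\|^2dt+\tfrac14\|\zeta(T)\|^2 .$$

By (4.5), the right side is at most $C\|\xi(0)\|^2$ for every $T$. This is (4.2). □

**Remark 4.2.** The only properties of the diffusion that were used are self-adjointness, positivity of the heat kernel and a positive ground state. The theorem therefore holds on bounded domains of any dimension. With $\lambda_1=0$, it also holds for Neumann conditions on Lipschitz domains and for finite undirected weighted graphs.

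**Example 4.3.** Let $b=0.12$, $\varepsilon=0.01$ and $D\lambda_1=\kappa-0.08$. Then $K=0.2$ and $\lambda=-0.02$, so every time-independent coefficient gives exponential decay. However, $\psi(t)=(1-t/10)e^{t/10}$, and the choice $t=50$ gives $\Lambda_0\ge-0.02+(\log4)/50$. Thus $0.007<\Lambda<0.014$.

## 5. State reliability at a reconstructed control

Set

$$G_T=1+\int_0^Te^{\bar\lambda t}dt,\qquad\|(v,w)\|_{\mathcal E}^2=\sup_{0\le t\le T}\big(\|v\|^2+\|w\|^2\big)+\int_0^T\big(\|\nabla v\|^2+\|w\|^2\big)\,dt .$$

**Lemma 5.1.** *If $(v,w)$ solves (1.3) with right-hand side $(g_1,g_2)\in L^2(0,T;V^*)\times L^2(Q)$, then*

$$\|(v,w)\|_{\mathcal E}\le CG_T\big(\|v(0)\|+\|w(0)\|+\|g_1\|_{L^2(V^*)}+\|g_2\|_Q\big).$$

*The same estimate, with terminal values, holds for the backward system*

$$-p_t-D\Delta p+Ap-\varepsilon q=g_1,\qquad-q_t+bq+p=g_2.\tag{5.1}$$

*Proof.* Let $v^0_t-D\Delta v^0+(A+\kappa)v^0=g_1$ with $v^0(0)=0$. Testing by $v^0$ and using Poincaré's inequality gives $\|v^0\|_Q\le C\|g_1\|_{L^2(V^*)}$. The pair $(v-v^0,w)$ solves (1.3) with right-hand side $(\kappa v^0,g_2+\varepsilon v^0)$, which lies in $L^2(Q)^2$.

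The $L^1(0,T)$ and $L^2(0,T)$ norms of $e^{\bar\lambda t}$ are at most $CG_T$. Theorem 4.1, Duhamel's formula and Young's convolution inequality therefore give the asserted bound for $\|v\|_Q$. Now test the original equations by $v$ and $w/\varepsilon$. The only term with an unfavorable sign is at most $\kappa\|v\|_Q^2$, which has just been estimated.

Reversing time and putting $(v,w)=(p,-\varepsilon q)$ reduces (5.1) to the forward system. □

A *reconstruction* is a pair of bounded functions $Y\in L^2(0,T;V)\cap H^1(0,T;V^*)$ and $Z\in H^1(0,T;H)$. For $U\in\mathcal U_{\rm ad}$ with state $(y_U,z_U)$, we use the residuals of [10],

$$R_y=F+U-Y_t+D\Delta Y-f(Y)-Z,\qquad R_z=\varepsilon Y-Z_t-bZ,$$

and put

$$\mathcal R_s=\|y_0-Y(0)\|+\|z_0-Z(0)\|+\|R_y\|_{L^2(V^*)}+\|R_z\|_Q .$$

Let $C_*(T)$ be the smallest constant such that $\|(y_U-Y,z_U-Z)\|_{\mathcal E}\le C_*(T)\mathcal R_s$ for all bounded data, admissible controls and reconstructions.

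The lower bounds need actual states whose linearizations approach (2.1). Choose $\chi_n\in C_c^\infty(\Omega)$ with $0\le\chi_n\le1$ and $\chi_n=1$ on $\{\phi\ge1/n\}$. For a Lipschitz function $\rho$, put

$$y^n=\chi_n(x)\big(y_c+\rho(t)\big),\qquad z^n=\varepsilon\int_0^te^{-b(t-s)}y^n(s)\,ds .\tag{5.2}$$

This pair is the state of any prescribed control $U$, for its own initial values and the bounded source

$$F=y_t^n-D\Delta y^n+f(y^n)+z^n-U .$$

Moreover, $f'(y^n)\to3\rho^2-\kappa$ boundedly and pointwise.

**Theorem 5.2.** *We have $C_*(T)\le CG_T$. In particular, $C_*$ is bounded if*

$$\kappa<D\lambda_1+\min\{\varepsilon/b,\ b/2\}.\tag{5.3}$$

*If $\varepsilon\le2K^2/9$, then also $C_*(T)\ge cG_T$ for $T\ge1$. If $2\varepsilon\le b^2$, then $C_*$ is bounded if and only if $\kappa<D\lambda_1+\varepsilon/b$.*

*Proof.* The error solves (1.3) with right-hand side $(R_y,R_z)$ and coefficient $\int_0^1f'(Y+s(y_U-Y))\,ds$. Lemma 5.1 gives the upper bound. The trace and determinant of (2.1), with $\rho=0$, show that $\lambda<0$ exactly when $k<\min\{\varepsilon/b,b\}$. Also $\frac23K<b$ exactly when $k<b/2$. So (5.3) is equivalent to $\bar\lambda<0$.

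For the lower bound take $\rho=0$ in (5.2) and $(Y,Z)=(y^n,z^n)-\theta(\xi\phi,\zeta\phi)$, with smooth functions $\xi,\zeta$ of time. Divide the error and the residuals by $\theta$. Let $\theta\to0$ and then $n\to\infty$. The residuals converge in $L^2(Q)$ to

$$(\xi'-k\xi+\zeta)\phi,\qquad(\zeta'+b\zeta-\varepsilon\xi)\phi .$$

If $\varepsilon\le2K^2/9$, then $\lambda$ is a real eigenvalue of (2.1); let $\mathbf e$ be an eigenvector. The choice $(\xi,\zeta)=e^{\lambda t}\mathbf e$ gives $C_*\ge c\max\{1,e^{\lambda T}\}$, which suffices if $\lambda\ne0$. If $\lambda=0$, the choice $t\mathbf e$ has error at least $cT^{3/2}$ and residual at most $CT^{1/2}$.

Finally, suppose that $2\varepsilon\le b^2$. If $k<\varepsilon/b$, then (5.3) holds. If $k\ge\varepsilon/b$, then $\lambda\ge0$ and $K^2\ge(b+\varepsilon/b)^2\ge\frac92\varepsilon$. The lower bound then applies and is unbounded in $T$. □

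## 6. Second-order information and control reliability

We use the following facts from [10, Theorems 2.1 and 3.1, Lemma 3.2, Proposition 3.3]. For bounded data, each admissible control has a unique bounded state, and (1.2) has a global minimizer. The adjoint $(p,q)$ is the bounded solution of (5.1) with $A=f'(y)$, right-hand side $(y-y_d,z-z_d)$ and zero terminal values. The objective is twice continuously differentiable along bounded directions $h$, with

$$j'(u)h=(\alpha u+p,h)_Q,\qquad j''(u)[h,h]=\alpha\|h\|_Q^2+\|v\|_Q^2+\|w\|_Q^2-\int_Qf''(y)\,p\,v^2 .\tag{6.1}$$

Here $(v,w)$ solves (1.3) with $A=f'(y)$, right-hand side $(h,0)$ and zero initial values. A control $u\in\mathcal U_{\rm ad}$ is *stationary* if $j'(u)(u'-u)\ge0$ for all $u'\in\mathcal U_{\rm ad}$.

Fix $u_a<0<u_b$ and $M>0$. From now on, constants may also depend on these numbers. Let $\mathcal P_M(T)$ consist of the bounded data $(F,y_0,z_0,y_d,z_d)$ for which

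$$|y_d|,\ |z_d|,\ |y(u)|,\ |z(u)|\le M\qquad\text{for all }u\in\mathcal U_{\rm ad}.$$

The convexity condition of [10] uses the data only through such amplitude bounds. We define two thresholds.

- $\alpha_c(T)$ is the infimum of the $\alpha_0\ge0$ such that $j$ is convex on $\mathcal U_{\rm ad}$ for all $\alpha>\alpha_0$ and all data in $\mathcal P_M(T)$.
- $\alpha_r(T)$ is defined in the same way, with convexity replaced by the requirement that every stationary control be a global minimizer.

Clearly $\alpha_r\le\alpha_c$. A stationary control, together with its exact state and adjoint, has zero residuals. Hence a bound for the distance to the optimal controls that vanishes with the residuals can be valid for all $\alpha>\alpha_0$ on $\mathcal P_M(T)$ only if $\alpha_0\ge\alpha_r(T)$.

**Theorem 6.1.** *For $T\ge1$,*

$$\alpha_c(T)\le\begin{cases}C,&\bar\lambda<0,\\CT^{5/2},&\bar\lambda=0\text{ and }\varepsilon<2K^2/9,\\Ce^{2\bar\lambda T},&\bar\lambda>0.\end{cases}$$

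*Proof.* Theorem 4.1 in reversed time and Duhamel's formula give $\|p(t)\|+\|q(t)\|\le CG_{T-t}$. Write the first adjoint equation as

$$-p_t-D\Delta p+(f'(y)+\kappa+1)p=(\kappa+1)p+\varepsilon q+y-y_d .$$

The potential on the left is at least one, so its evolution is dominated by $e^{-t}e^{tD\Delta}$. In dimension $\nu\le2$, the heat semigroup maps $H$ into $L^\infty(\Omega)$ with norm at most $Ct^{-\nu/4}$. Therefore

$$\|p(t)\|_\infty\le\int_t^Te^{t-s}\big(C(s-t)^{-\nu/4}G_{T-s}+2M\big)\,ds\le CG_{T-t}.$$

It remains to bound the last term in (6.1). Take $\|h\|_Q=1$, and note that $|f''(y)|\le C$.

If $\bar\lambda<0$, then $\|p\|_\infty\le C$ and $\|v\|_Q\le C$.

If $\bar\lambda>0$, then $\|v(t)\|\le Ce^{\bar\lambda t}$. The term is thus at most

$$C\int_0^Te^{\bar\lambda(T-t)}e^{2\bar\lambda t}\,dt\le Ce^{2\bar\lambda T}.$$

In the remaining case, $\|p\|_\infty\le CT$ and $\|v\|_Q\le CT$. We use the identity $f''^2=12(f'+\kappa)$, a relation of the type exploited in [1]. Duhamel's formula, Minkowski's inequality and (4.2) give

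$$\|f''(y)v\|_Q\le C\int_0^T\|h(t)\|\,dt\le CT^{1/2}.$$

The product of the three bounds is $CT^{5/2}$. □

Let $(P,Q_h)$ be a reconstruction of the adjoint. Its residuals are

$$R_p=Y-y_d+P_t+D\Delta P-f'(Y)P+\varepsilon Q_h,\qquad R_q=Z-z_d+(Q_h)_t-bQ_h-P .$$

Put $\mathcal R_a=\|P(T)\|+\|Q_h(T)\|+\|R_p\|_{L^2(V^*)}+\|R_q\|_Q$. Let $\mathcal R_u$ be the $L^2(Q)$ distance from $-(\alpha U+P)$ to the normal cone of $\mathcal U_{\rm ad}$ at $U$. Let $B_R=1+\|P\|_\infty\max|f''(s)|$, with the maximum taken over $|s|\le\max\{M,\|Y\|_\infty\}$.

**Corollary 6.2.** *For data in $\mathcal P_M(T)$ and $\alpha>\alpha_c(T)$, the optimal control $\bar u$ is unique, and*

$$\big(\alpha-\alpha_c(T)\big)\|\bar u-U\|_Q\le\mathcal R_u+CG_T\mathcal R_a+CB_RG_T^2\mathcal R_s .$$

*Proof.* We follow [10, Section 7], with the new constants. Let $(p_U,q_U)$ be the adjoint of $U$. The adjoint error solves (5.1) with coefficient $f'(y_U)$ and right-hand sides

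$$R_p+(y_U-Y)-\big(f'(y_U)-f'(Y)\big)P,\qquad R_q+z_U-Z .$$

Lemma 5.1 and Theorem 5.2 give $\|p_U-P\|_Q\le CG_T(\mathcal R_a+B_RG_T\mathcal R_s)$. The objective is strongly convex with modulus $\alpha-\alpha_c$, and $\bar u$ is stationary. Hence

$$(\alpha-\alpha_c)\|U-\bar u\|_Q^2\le(\alpha U+p_U,U-\bar u)_Q\le\big(\mathcal R_u+\|p_U-P\|_Q\big)\|U-\bar u\|_Q .\qquad\square$$

## 7. Manufactured stationary controls and the order of the threshold

In [10], a manufactured optimality system serves as a benchmark for the estimator. We use the same device to produce exact solutions of the optimality system that are not minimizers. Put $c_\phi=6\int_\Omega\phi^3$.

**Lemma 7.1.** *For each $B>0$ there is $M_0$, independent of $T$ and $\alpha$, with the following property. Let $\rho,\pi,\varpi$ be Lipschitz functions on $[0,T]$ with $\pi(T)=\varpi(T)=0$ and*

$$|\rho|+|\pi'-(3\rho^2-k)\pi+\varepsilon\varpi|+|\varpi'-b\varpi-\pi|\le B.\tag{7.1}$$

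*Let $(\xi,\zeta)$ solve (2.1) with zero initial values and bounded $h_0$. Suppose that*

$$\|\pi\|_\infty\|\phi\|_\infty<\alpha\min\{-u_a,u_b\},\qquad\int_0^T\big(\alpha h_0^2+\xi^2+\zeta^2\big)\,dt<c_\phi\int_0^T\rho\pi\xi^2\,dt.\tag{7.2}$$

*Then some data in $\mathcal P_{M_0}(T)$ admit a stationary control that is not a local minimizer.*

*Proof.* Put $p=\pi\phi$, $q=\varpi\phi$ and $u^*=-p/\alpha$. By (7.2), the values of $u^*$ stay at a positive distance from both ends of the box. Choose $F,y_0,z_0$ so that (5.2) is the state of $u^*$, and set

$$y_d=y^n+p_t+D\Delta p-f'(y^n)p+\varepsilon q,\qquad z_d=z^n+q_t-bq-p .$$

Then $(p,q)$ is the adjoint of $u^*$, and $j'(u^*)=0$.

We check the amplitude bounds. The functions $y^n$ and $z^n$ are bounded in terms of $B$. By (7.1), $|z_d-z^n|\le B\|\phi\|_\infty$, and the same bound holds for $y_d-y^n$ where $\chi_n=1$. Elsewhere $\phi<1/n$, so $|y_d-y^n|\le1$ there once $n$ is large.

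For any admissible $u$, let $e=y(u)-y^n$ and $E=\|e\|_{L^\infty(Q)}$. The recovery equation gives $|z(u)-z^n|\le\varepsilon E/b$. The difference quotient of $f$ between $y^n$ and $y^n+e$ is at least $\frac14e^2-\kappa$. Hence

$$e_t-D\Delta e+A_1e=g,\qquad e(0)=0,\qquad A_1\ge\tfrac14e^2,\qquad|g|\le B_1:=(\kappa+\varepsilon/b)E+u_b-u_a .$$

Testing with $(\pm e-(4B_1)^{1/3})_+$ gives $E^3\le4B_1$. This bounds $E$ by a constant independent of $T,n,u$ and $\alpha$. So the data belong to $\mathcal P_{M_0}(T)$ for a suitable $M_0$.

Now take $h=h_0\phi$ in (6.1). The difference between the linearized state and $(\xi\phi,\zeta\phi)$ solves (1.3) with forcing $(3\rho^2-\kappa-f'(y^n))\xi\phi$, which tends to zero in $L^2(Q)$. By Lemma 5.1, this difference tends to zero in $C([0,T];H\times H)$. Also $f''(y^n)\to6\rho$ boundedly. Therefore

$$j''(u^*)[h,h]\longrightarrow\int_0^T\big(\alpha h_0^2+\xi^2+\zeta^2-c_\phi\rho\pi\xi^2\big)\,dt<0 .$$

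For large $n$, the controls $u^*+\theta h$ with small $\theta\ne0$ are admissible and have a smaller cost than $u^*$. □

**Theorem 7.2.** *Let $u_a<0<u_b$. In each of the following cases there is $M_0$ such that the stated bounds hold for every $M\ge M_0$ and all sufficiently large $T$.*

(i) *If $\varepsilon\le2K^2/9$ and $\lambda>0$, then*
$$ce^{2\lambda T}\le\alpha_r(T)\le\alpha_c(T)\le Ce^{2\lambda T}.$$

(ii) *If $\varepsilon<2K^2/9$ and $\lambda=0$, then*
$$cT^{5/2}\le\alpha_r(T)\le\alpha_c(T)\le CT^{5/2}.$$

(iii) *If $\varepsilon>2K^2/9$ and $0<\gamma_0<\Lambda_0$, then, with $c$ and $M_0$ depending on $\gamma_0$,*
$$ce^{2\gamma_0T}\le\alpha_r(T)\le\alpha_c(T)\le Ce^{2\bar\lambda T}.$$

*Proof.* The upper bounds are contained in Theorem 6.1.

We treat (i) and (iii) together. There are a smooth periodic function $\rho_*$ and a solution $(\xi_*,\zeta_*)$ of the unforced system (2.1) whose norm is comparable to $e^{\gamma t}$. In (i) take $\rho_*=0$ and $\gamma=\lambda$. In (iii) use Lemma 2.2, with $\gamma>\gamma_0$.

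For $T\ge3$, let $\rho$ be continuous, equal to $\rho_*$ on $[0,T-2]$, affine on $[T-2,T-1]$ and equal to $1$ on $[T-1,T]$. Let $\chi$ be a smooth function that vanishes near $0$ and equals one near $1$. On $[0,1]$ put $\zeta=\chi\zeta_*$ and $\xi=(\zeta'+b\zeta)/\varepsilon$, and define $h_0$ by (2.1). Continue the solution with $h_0=0$ for $t>1$. Then $h_0$ is bounded and independent of $T$, and $(\xi,\zeta)=(\xi_*,\zeta_*)$ on $[1,T-2]$. Since $\rho$ is bounded independently of $T$,

$$\int_0^T(\xi^2+\zeta^2)\,dt\le Ce^{2\gamma T},\qquad\xi(T-1)^2+\zeta(T-1)^2\ge ce^{2\gamma T}.$$

Take $\varpi=0$ and $\pi=B_0(t-T+1)_+(T-t)$. On $[T-1,T]$ the system is autonomous, and $\xi$ vanishes identically only for the zero solution. Thus $B_0^{-1}\int\rho\pi\xi^2$ is a fixed positive definite quadratic form in $(\xi,\zeta)(T-1)$, and

$$c_\phi\int_0^T\rho\pi\xi^2\,dt\ge cB_0e^{2\gamma T}.$$

Fix $B_0$, independently of $T$, so that this exceeds $\int_0^T(\xi^2+\zeta^2)\,dt+e^{2\gamma T}$. Condition (7.1) holds with $B$ independent of $T$. Condition (7.2) holds whenever $C\le\alpha\le ce^{2\gamma T}$. Lemma 7.1 proves (i) and (iii).

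In case (ii), zero is an eigenvalue of the frozen system, so $k=\varepsilon/b$. Take

$$\rho=T^{-1/2},\qquad\pi=T-t,\qquad\varpi=-\frac\pi b,\qquad\zeta=t^2,\qquad\xi=\frac{2t+bt^2}\varepsilon .$$

For $T\ge1$, the left side of (7.1) is at most $5+1/b$. The forcing is $h_0=\xi'+3\xi/T-2t/b$, so $|h_0|\le CT$. Consequently,

$$\int_0^Th_0^2\,dt\le CT^3,\qquad\int_0^T(\xi^2+\zeta^2)\,dt\le CT^5,\qquad\int_0^T\rho\pi\xi^2\,dt\ge cT^{11/2}.$$

For large $T$, condition (7.2) holds whenever $CT\le\alpha\le cT^{5/2}$. Lemma 7.1 completes the proof. □

For the parameters of Example 4.3 and large $M$, the required regularization thus grows exponentially with $T$, although every frozen linearization is exponentially stable.

## 8. Conclusion

The frozen linearization at the inflection point gives the worst growth rate of the FitzHugh–Nagumo difference system exactly when $\varepsilon\le2K^2/9$. In this range the same exponent fixes the order of the state reliability constant and of the regularization threshold. When $\lambda>0$, the exponential restriction in [10] can be reduced to order $e^{2\lambda T}$. No other residual estimator can lower that order over the whole class of data.

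The lower bounds are worst-case statements. They use sources that are large in a thin boundary layer, and a particular problem may need much less regularization. For $\varepsilon>2K^2/9$ we have proved only $\Lambda_0\le\Lambda\le\frac23K-b$. Whether $\Lambda=\Lambda_0$ there remains open, as does the exact order of the threshold when $\bar\lambda=0$ and $\varepsilon\ge2K^2/9$.

## References

[1] Ahmad Ali, A., Deckelnick, K., & Hinze, M. (2016). Global minima for semilinear optimal control problems. Computational Optimization and Applications, 65, 261–288.

[2] Aminzare, Z., Dey, B., Davison, E. N., & Leonard, N. E. (2017). Cluster synchronization of diffusively-coupled nonlinear systems: A contraction based approach. arXiv:1707.00748.

[3] Aminzare, Z., & Sontag, E. D. (2014). Synchronization of diffusively-connected nonlinear systems: Results based on contractions with respect to general norms. IEEE Transactions on Network Science and Engineering, 1(2), 91–106.

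[4] Bonaccorsi, S., & Mastrogiacomo, E. (2008). Analysis of the stochastic FitzHugh–Nagumo system. Infinite Dimensional Analysis, Quantum Probability and Related Topics, 11(3), 427–446.

[5] Casas, E., Ryll, C., & Tröltzsch, F. (2015). Second order and stability analysis for optimal sparse control of the FitzHugh–Nagumo equation. SIAM Journal on Control and Optimization, 53(4), 2168–2202.

[6] Davies, E. B. (1989). Heat kernels and spectral theory. Cambridge University Press.

[7] Holcman, D., & Margaliot, M. (2003). Stability analysis of second-order switched homogeneous systems. SIAM Journal on Control and Optimization, 41(5), 1609–1625.

[8] Kato, T. (1972). Schrödinger operators with singular potentials. Israel Journal of Mathematics, 13, 135–148.

[9] Margaliot, M., & Langholz, G. (2003). Necessary and sufficient conditions for absolute stability: The case of second-order systems. IEEE Transactions on Circuits and Systems I, 50(2), 227–234.

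[10] Phuong, N. D. (2026). A posteriori reliability for FitzHugh-Nagumo optimal control. Gulf Journal of Mathematics, 24(2), 1–19. https://doi.org/10.56947/hmkdtc11

[11] Pighin, D. (2020). Nonuniqueness of minimizers for semilinear optimal control problems. arXiv:2002.04485.

[12] State-space analysis of reliability in FitzHugh-Nagumo neurons and networks via contraction theory (2025). arXiv:2511.02554.

[13] Zames, G., & Falb, P. L. (1968). Stability conditions for systems with monotone and slope-restricted nonlinearities. SIAM Journal on Control, 6(1), 89–108.
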